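# Aliasing and the coverage of adaptive Bayesian credible sets in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible sets from a Gaussian process prior in regression on a regular grid, with the scale of the prior chosen by empirical or hierarchical Bayes. We ask whether one fixed Hölder continuous function can escape these sets at all large sample sizes, whatever constant multiplies the radius. This is possible if the Hölder exponent is below $5/2-\sqrt6$, even for a self-similar function, and impossible if it is above. We also determine when the polished tail condition on the Fourier coefficients still gives coverage after discretisation. We find the sharp Hölder exponents for coverage at all and at almost all sample sizes, and below these the exact worst-case proportion of sample sizes with coverage.

## 1. Introduction and main results

Suppose that a function $f$ on $[0,1]$ is observed on a grid, with independent standard normal errors:
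$$Y_{i,n}=f(x_{i,n})+Z_{i,n},\qquad x_{i,n}=i/n_+,\quad n_+=n+\tfrac12,\quad i=1,\dots,n .$$
Write $\vec Y_n$ and $\vec f_n$ for the vectors of observations and function values. The functions $e_j(x)=\sqrt2\sin((j-\frac12)\pi x)$ form an orthonormal basis of $L_2[0,1]$, and the vectors $e_{j,n}=n_+^{-1/2}(e_j(x_{i,n}))_i$, for $j\le n$, form one of $\mathbb R^n$. The corresponding coefficients are $f_j=\int fe_j$ and $f_{j,n}=\vec f_n^{\,T}e_{j,n}$.

We use the procedures of Sniekers and van der Vaart [6]. Given a scale $c$, the prior on $\vec f_n$ is $\mathcal N_n(0,cU_n)$, where $U_n$ has eigenvectors $e_{j,n}$ and eigenvalues $\lambda_{j,n}\asymp n/j^m$ for some $m>1$. Brownian motion is an example, with $m=2$. For $\Sigma_{n,c}=I+cU_n$, the posterior is normal with mean $\hat f_{n,c}=(I-\Sigma_{n,c}^{-1})\vec Y_n$ and covariance $I-\Sigma_{n,c}^{-1}$. Let $r_n(c)$ be the radius of the Euclidean ball around $\hat f_{n,c}$ with a fixed posterior mass $\eta\in(0,1)$.

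A set $\hat S_n$ of scales in $I_n=[\log n/n,\,n^{m-1}]$ is selected in one of three ways.

- *Risk-based empirical Bayes* takes a minimizer of $\operatorname{tr}((I-\Sigma_{n,c}^{-1})^2)-\operatorname{tr}(\Sigma_{n,c}^{-2})+\vec Y_n^T\Sigma_{n,c}^{-2}\vec Y_n$.
- *Likelihood-based empirical Bayes* takes a minimizer of $\log\det\Sigma_{n,c}+\vec Y_n^T\Sigma_{n,c}^{-1}\vec Y_n$.
- *Hierarchical Bayes* gives $c$ a prior density proportional to $c^{-1-\kappa}e^{-\mu/c}$ on $I_n$, with $\kappa,\mu>0$. It takes the interval between the posterior quantiles at two fixed distinct levels in $(0,1)$.

The credible set with blow-up factor $M$ is
$$\hat C_{n,M}=\bigcup_{c\in\hat S_n}\bigl\{f:\|\vec f_n-\hat f_{n,c}\|<Mr_n(c)\bigr\}.$$

**Definition 1.** Let $\mathcal N\subset\mathbb N$ be infinite. A function $f$ is *covered along* $\mathcal N$ if, for some $M$, $P_f(f\in\hat C_{n,M})\to1$ as $n\to\infty$ in $\mathcal N$. It is *missed along* $\mathcal N$ if this probability tends to $0$ for every $M$.

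**Definition 2** ([7]). A function is *polished tail* if there are $L$ and $\rho$ with $\sum_{j\ge N}f_j^2\le L\sum_{j=N}^{\rho N}f_j^2$ for all large $N$. It is *self-similar* of order $\beta>0$ if $|f_j|\lesssim j^{-1/2-\beta}$ and $\sum_{j=N}^{\rho N}f_j^2\gtrsim N^{-2\beta}$ for some $\rho$ and all large $N$.

Self-similar functions are polished tail. In the white noise model, Szabó, van der Vaart and van Zanten [7] proved that related empirical Bayes balls cover every polished tail function. They also exhibited a function that is missed along a sparse sequence of sample sizes.

The coverage theorems for regression in [3, 5, 6] assume instead a polished tail condition on the *discretised* function, which changes with $n$. The two conditions differ because of aliasing: frequencies above $n$ contribute to the $f_{j,n}$. Section 4 of [6] connects them for self-similar functions of order $\beta>1/2$ with suitable constants, for the sequences $f_j=j^{-1/2-\beta}$, and for Gaussian series.

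Since aliasing acts anew on every grid, one may ask whether it can defeat the credible sets at *every* sample size. For $0<\alpha<1$, let $C^\alpha$ be the set of $\alpha$-Hölder functions on $[0,1]$ with $f(0)=0$. Put
$$\alpha_0=\tfrac52-\sqrt6=0.0505\ldots$$
The following theorems hold for all three methods and every $m>1$.

**Theorem 3.** *If $\alpha<\alpha_0$, then some self-similar $f\in C^\alpha$ is missed along $\mathbb N$. If $\alpha>\alpha_0$, then every $f\in C^\alpha$, polished tail or not, is covered along some infinite set.*

The number $\alpha_0$ is the maximum over $\beta$ of the second threshold in the next theorem. It is attained at $\beta=\sqrt{3/2}-1$.

**Theorem 4** (Self-similar functions). *Consider the functions in $C^\alpha$ that are self-similar of order $\beta$.*

*(i) If $\alpha\ge\beta(1-2\beta)$, then each is covered along $\mathbb N$. Otherwise one of them is missed along an infinite set.*

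*(ii) If $\alpha>\beta(1-2\beta)/(2+2\beta)$, then each is covered along a set of density one. If $\alpha<\beta(1-2\beta)/(2+2\beta)$, then one of them is missed along $\mathbb N$.*

*The counterexamples satisfy $|f_j|\asymp j^{-1/2-\beta}$.*

In particular, all self-similar functions in $C^{1/8}$ are covered along $\mathbb N$, and $1/8$ cannot be lowered.

For general polished tail functions the answer depends on the method. Set $p=2m$ for the risk-based method and $p=m$ for the other two, and let $\theta=p/(p+1)$. For $\alpha_0<\alpha\le\theta/4$ put $A=1/(2\alpha)$ and
$$v_0=1,\qquad v_1=A-1-2/p,\qquad v_{j+1}=(A-1)v_j-2Av_{j-1}.\tag{1.1}$$
Let $J$ be the first index with $v_{J+1}\le v_J$, and define
$$d(\alpha)=\frac{4\alpha}{\theta\,v_J}.$$
By Lemma 17, $J$ is finite and $d$ is continuous, with $d(\theta/4)=1$ and $d(\alpha)\to0$ as $\alpha\downarrow\alpha_0$.

**Theorem 5** (Polished tail functions). *Consider the polished tail functions in $C^\alpha$.*

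*(i) If $\alpha\ge\theta/2$, then each is covered along $\mathbb N$. Otherwise one of them is missed along an infinite set.*

*(ii) If $\alpha>\theta/4$, then each is covered along a set of density one.*

*(iii) If $\alpha_0<\alpha\le\theta/4$, then each is covered along a set of lower logarithmic density at least $d(\alpha)$. This is false with any larger number in place of $d(\alpha)$.*

**Example 6** (Brownian motion). The thresholds $\theta/2$ and $\theta/4$ are $2/5$ and $1/5$ for the risk-based method, and $1/3$ and $1/6$ for the other two. For the risk-based method we find:

| $\alpha$ | $1/5$ | $1/8$ | $1/10$ | $1/12$ | $1/16$ |
|---|---|---|---|---|---|
| $d(\alpha)$ | $1$ | $1/4$ | $1/8$ | $5/126$ | $5/3928$ |

The threshold in Theorem 4(ii) has an informal explanation. At order $\beta$ the normalised radius of the credible set is $\varepsilon_n=n^{-\beta/(1+2\beta)}$. A bump of this height in $C^\alpha$ has width at least $1/N=\varepsilon_n^{1/\alpha}$. The grids of sizes between $n$ and $2n$ contain about $n^2$ points. Slightly higher bumps with random signs at all these points move $\vec f_n$ out of the credible set, while the procedures treat them as noise. Self-similarity is preserved if their energy $n^2\varepsilon_n^2/N$ is below $N^{-2\beta}$, which is the stated inequality. We use the large sieve to show that no other arrangement does better.

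Functions tailored to a single grid are a classical way to separate regression from white noise below smoothness $1/2$; see [1]. Here one function has to serve all grids at once.

### 1.1. Organization of the paper

Section 2 gives deterministic criteria for coverage and for its failure. Section 3 bounds the aliasing error and proves the positive assertions of the theorems. Section 4 proves the negative assertions, and Section 5 is a discussion. Sections 6 and 7 contain two deferred proofs and two auxiliary lemmas.

### 1.2. Notation

Constants in $\lesssim$ and $\asymp$ may depend on $f$, the procedure and fixed exponents. The $L_2[0,1]$-norm is $\|\cdot\|_2$, and $\|g\|_n^2=\|\vec g_n\|^2/n_+$. We write $\mathcal P_N$ for the span of $e_1,\dots,e_N$, and $T(x)=\sum_{j>x}f_j^2$.

A set $\mathcal N$ has density one if $|\mathcal N\cap[1,x]|/x\to1$. Its lower and upper logarithmic densities are the lower and upper limits of $(\log x)^{-1}\sum_{n\in\mathcal N,\,n\le x}1/n$.

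## 2. Empirical and hierarchical Bayes

Throughout, $c$ and $k$ are linked by $k=(cn)^{1/m}$. Thus $c\lambda_{j,n}\asymp(k/j)^m$, and $k$ ranges over $[(\log n)^{1/m},n]$. With $y_j=c\lambda_{j,n}$, put
$$D^R_{1,n}(c,f)=\sum_{j\le n}\frac{f_{j,n}^2}{(1+y_j)^2},\qquad D^R_{2,n}(c)=\sum_{j\le n}\frac{y_j^2}{(1+y_j)^2},$$
$$D^L_{1,n}(c,f)=\sum_{j\le n}\frac{f_{j,n}^2}{1+y_j},\qquad D^L_{2,n}(c)=\sum_{j\le n}\Bigl[\log(1+y_j)-\frac{y_j}{1+y_j}\Bigr],$$
and $D_n=D_{1,n}+D_{2,n}$. An omitted superscript means $R$ for the risk-based method and $L$ for the other two. Termwise comparison gives $D^R_{1,n}\le D^L_{1,n}$ and $D^R_{2,n}\le2D^L_{2,n}$.

We use three facts from [6, Lemma 14 and Propositions 10, 15, 16]. They hold for every fixed $f$, uniformly in $c\in I_n$.

- **(a)** Each of $D^R_{2,n}(c)$, $D^L_{2,n}(c)$, $\sum_{j\le n}y_j/(1+y_j)$ and $r_n^2(c)$ is of exact order $k$.
- **(b)** Each empirical Bayes criterion equals the corresponding $D_n(c,f)(1+o_P(1))$ plus a variable that is free of $c$.
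- **(c)** $\|\hat f_{n,c}-\vec f_n\|^2=D_n^R(c,f)(1+o_P(1))$.

By (a) and (c) the zero function is covered along $\mathbb N$, so from now on $f\ne0$.

Let $\ell_n(c)=D_n(c,f)$ for the empirical methods, and $\ell_n(c)=D_n(c,f)+2\mu/c$ for the hierarchical method. Let $\ell_n^*$ be its minimum over $I_n$, and let $S_n(\delta)=\{c\in I_n:\ell_n(c)\le(1+\delta)\ell_n^*\}$.

**Lemma 7.** *For every $\delta>0$, with probability tending to one, $\hat S_n$ intersects $S_n(\delta)$ and $\sup\hat S_n\le\max S_n(\delta)$.*

*Proof.* For the empirical methods this follows from (b). For the hierarchical method, (b) shows that the posterior density of $\log c$ is proportional to $c^{-\kappa}\exp(-\frac12\ell_n(c)(1+o_P(1)))$.

Since $c\,(D^L_{2,n})'=D^R_{2,n}\le2D_{2,n}^L$, the function $\log\ell_n$ is $2$-Lipschitz in $\log c$. Hence $S_n(\delta/2)$ contains an interval of fixed logarithmic length. With probability tending to one, the posterior mass outside $S_n(\delta)$ is therefore at most $n^{O(1)}e^{-\delta\ell_n^*/8}$. This tends to zero, because $\ell_n^*\gtrsim\min_k(k+nk^{-m})\gtrsim n^{1/(m+1)}$. Both $\hat S_n$ and the set to its right have fixed positive posterior mass, so both intersect $S_n(\delta)$. ∎

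### 2.1. Coverage

Define
$$B(k,f)=\sum_{j\ge1}\Bigl(1\wedge\frac jk\Bigr)^pf_j^2,\qquad B_n(k,f)=\frac1{n_+}\sum_{j\le n}\Bigl(1\wedge\frac jk\Bigr)^pf_{j,n}^2,$$
so that $D_{1,n}(c,f)\asymp nB_n(k,f)$. The square roots of $B$ and $B_n$ are seminorms in $f$. They agree on $\mathcal P_n$ and are bounded by $\|\cdot\|_2$ and $\|\cdot\|_n$, respectively. Consequently
$$\bigl|B_n(k,f)^{1/2}-B(k,f)^{1/2}\bigr|\le a_n(f):=\inf_{g\in\mathcal P_n}\bigl(\|f-g\|_2+\|f-g\|_n\bigr).\tag{2.1}$$

We work in logarithmic coordinates. A *profile* is a Lipschitz function $b$ on $[0,\infty)$ with $b(0)=0$ and $0\le b'\le p$. The *profile of $f$* is
$$b(s)=\log\bigl(B(1,f)/B(e^s,f)\bigr).$$
It is a profile because $B(k,f)$ is nonincreasing and $k^pB(k,f)$ is nondecreasing. It tends to infinity, and $T(x)\le B(x,f)\asymp e^{-b(\log x)}$.

Given a profile and $t\ge0$, let $(u(t),v(t))$ be the point on its graph with $u+v=t$. Both coordinates are nondecreasing and $1$-Lipschitz, and $v(t)\le\theta t$. For real $n\ge1$ put $k_n=e^{u(\log n)}$ and $\varepsilon_n^2=e^{-v(\log n)}$. Then
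$$k_n=n\varepsilon_n^2\in[n^{1-\theta},n],\qquad k_n^{-p}\le\varepsilon_n^2,\qquad e^{-b(\log n)}\le\varepsilon_n^2 .\tag{2.2}$$
Let $c_n\in I_n$ be the scale corresponding to $k_n$.

**Proposition 8.** *Let $b$ be the profile of $f$. Suppose that $a_n(f)\lesssim\varepsilon_n$ for $n\in\mathcal N$, and that there are $\gamma,C>0$ such that, for $n\in\mathcal N$,*
$$b(\log k_n)-b(s)\ge\gamma(\log k_n-s)-C,\qquad0\le s\le\log k_n.\tag{2.3}$$
*Then $f$ is covered along $\mathcal N$.*

*Proof.* By (a), (2.1) and (2.2), $\ell_n^*\le\ell_n(c_n)\lesssim k_n$. For $c\in S_n(1)$ we thus have $B_n(k,f)\lesssim\varepsilon_n^2$, and (2.1) gives $B(k,f)\lesssim\varepsilon_n^2$. This says that $b(\log k_n)-b(\log k)$ is bounded above, so $k\gtrsim k_n$ by (2.3). Hence $D_n^R(c,f)\le2\ell_n(c)\lesssim k\asymp r_n^2(c)$ on $S_n(1)$. Now apply (c) and Lemma 7. ∎

By Lemma 16, polished tail functions satisfy (2.3) for all $n$.

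### 2.2. Lack of coverage

**Proposition 9.** *Let $k_n$ and $\varepsilon_n$ belong to any profile. Suppose that for $n\in\mathcal N$ there are functions $h=h^{(n)}$ with*
$$B_n(k_n,f-h)\lesssim\varepsilon_n^2,\qquad\max_{j\le n}|h_{j,n}|\to0,\qquad\|h\|_n/\varepsilon_n\to\infty.$$
*Then $f$ is missed along $\mathcal N$.*

*Proof.* Put $E=\|\vec h_n\|^2$, so that $k_n=o(E)$. From $(1+y)^{-2}\ge1-2y/(1+y)$ and (a) we obtain
$$E-o(1)k\le D^R_{1,n}(c,h)\le D^L_{1,n}(c,h)\le E .$$
For $k\ge k_n$ we also have $D^R_{1,n}(c,f-h)\le D_{1,n}(c_n,f-h)=o(E)$. The triangle inequality then gives, for every fixed $K$,
$$D_{1,n}(c,f)\sim D^R_{1,n}(c,f)\sim E,\qquad\text{uniformly in }k_n\le k\le KE.\tag{2.4}$$
In particular $\ell_n^*\le\ell_n(c_n)=(1+o(1))E$.

Fix $\delta\in(0,1)$ and let $c\in S_n(\delta)$. Then $k\lesssim E$ by (a). If $k\ge k_n$, then (2.4) gives $D_{2,n}(c)\le(\delta+o(1))E$. So in every case $k\le C\delta E$ for large $n$, with $C$ free of $\delta$. By Lemma 7 this bound holds throughout $\hat S_n$, with probability tending to one.

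For these scales $r_n^2(c)\lesssim\delta E$. On the other hand, (c), (2.4) and the monotonicity of $D^R_{1,n}$ give $\|\hat f_{n,c}-\vec f_n\|^2\ge(1-o_P(1))E$. Given $M$, choose $\delta$ sufficiently small. ∎

## 3. Aliasing

The large sieve inequality [2] states that
$$\sum_r|P(y_r)|^2\le(K+\Delta^{-1})\int_0^1|P|^2$$
if the points $y_r$ are $\Delta$-separated modulo one and $P$ is a trigonometric polynomial with frequencies among $K$ consecutive integers. Applied to $y\mapsto g(4y)$, it gives, for every $\Delta$-separated $X\subset[0,1]$,
$$\sum_{x\in X}g(x)^2\lesssim(N+\Delta^{-1})\|g\|_2^2,\qquad g\in\mathcal P_N.\tag{3.1}$$

**Lemma 10.** *Let $f\in C^\alpha$, $N_*\ge1$ and $n,Q\ge4$. With $N$ running through the powers of two,*
$$a_n(f)\lesssim T(n/4)^{1/2}+\sum_{n/4<N<N_*}\Bigl(\frac{NT(N)}n\Bigr)^{1/2}+N_*^{-\alpha},\tag{3.2}$$
$$\Bigl(\frac1Q\sum_{Q\le n<2Q}a_n(f)^2\Bigr)^{1/2}\lesssim T(Q/4)^{1/2}+\sum_{Q/4<N<N_*}\Bigl[T(N)^{1/2}+\Bigl(\frac{N^{1-2\alpha}T(N)}{Q^2}\Bigr)^{1/4}\Bigr]+N_*^{-\alpha}.\tag{3.3}$$

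*Proof.* Let $0\ne g\in\mathcal P_N$. By (3.1),
$$\|g\|_n^2\lesssim(1+N/n)\|g\|_2^2.\tag{3.4}$$
Each $x_{i,n}$ has the form $2a/q$, with $a,q$ coprime and $q$ dividing $2n+1$. Let $G_q$ be the sum of $g(2a/q)^2$ over $1\le a<q/2$ coprime to $q$. A given $q$ divides $2n+1$ for at most $5Q/q$ values $n<2Q$, so
$$\sum_{Q\le n<2Q}\|g\|_n^2\le5\sum_{q\le5Q}G_q/q.$$
Clearly $G_q\le q\|g\|_\infty^2$. Distinct fractions with denominators at most $D$ are $D^{-2}$-separated, so (3.1) gives $\sum_{q\le D}G_q\lesssim(N+D^2)\|g\|_2^2$. Use the first bound for $q\le D_0$, and the second on dyadic ranges above $D_0$. The last display is then at most a multiple of $D_0\|g\|_\infty^2+(N/D_0+Q)\|g\|_2^2$. The choice $D_0=\sqrt N\|g\|_2/\|g\|_\infty$ yields
$$\frac1Q\sum_{Q\le n<2Q}\|g\|_n^2\lesssim\|g\|_2^2+\frac{\sqrt N}Q\|g\|_2\|g\|_\infty.\tag{3.5}$$

Extend $f$ to a $4$-periodic function that is odd about $0$ and even about $1$. The extension is $\alpha$-Hölder and has Fourier series $\sum f_je_j$. Its de la Vallée Poussin means $V_Nf\in\mathcal P_{2N}$ multiply the $f_j$ by numbers in $[0,1]$ that equal one for $j\le N$. They satisfy $\|f-V_Nf\|_\infty\lesssim N^{-\alpha}$ [8, Chapter III]. Hence $g_N=V_{2N}f-V_Nf\in\mathcal P_{4N}$ has $\|g_N\|_2^2\le T(N)$ and $\|g_N\|_\infty\lesssim N^{-\alpha}$.

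Let $N_0$ be the power of two in $(Q/4,Q/2]$, and $N_1$ the least power of two not below $N_0\vee N_*$. For $n\ge Q$ we have $V_{N_0}f\in\mathcal P_n$ and $\|f-V_{N_0}f\|_2^2\le T(Q/4)$. Moreover,
$$f-V_{N_0}f=\sum_{N_0\le N<N_1}g_N+(f-V_{N_1}f).$$
Minkowski's inequality and (3.5) give (3.3). Taking $Q=n$ and using (3.4) gives (3.2). ∎

### 3.1. Exposed sample sizes

For $0<\alpha<1/2$ write $A=1/(2\alpha)$ and $\Phi(z)=1-2\alpha-4\alpha/z$. This function is increasing on $(0,\infty)$. Since $z+4\alpha/z\ge4\sqrt\alpha$,
$$\Phi(z)\le z-\omega,\qquad\omega=4\sqrt\alpha+2\alpha-1.\tag{3.6}$$
The number $\omega$ is positive exactly when $\alpha>\alpha_0$.

**Definition 11.** A number $t>0$ is *$\alpha$-exposed* for a profile $b$ if $b(s)<(1-2\alpha)s-2u(t)$ for some $s\in[0,Av(t)]$.

The exposed points form an open set. For such $t$ and $s$, with $u=u(t)$ and $v=v(t)$, the definition gives
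$$s>u,\qquad\frac{b(s)}s<\Phi(v/u),\qquad v\le b(s)<Av\,\Phi(v/u)=Av+v-2t.\tag{3.7}$$
In particular $v>4\alpha t$.

**Proposition 12.** *Let $f\in C^{\bar\alpha}$ have profile $b$, let $0<\alpha<\bar\alpha\wedge\frac12$, and put $\mathcal G=\{n:a_n(f)\le\varepsilon_n\}$. Let $t\to\infty$ through points that are not $\alpha$-exposed and satisfy $b(t)-v(t)\ge\gamma t$ for a fixed $\gamma>0$. Then the fraction of integers in $[e^t,2e^t)$ that belong to $\mathcal G$ tends to one.*

*Proof.* Apply (3.3) with exponent $\bar\alpha$, $Q=e^t$ and $N_*=e^{Av(t)}$. The sum has $O(t)$ terms, and $N_*^{-\bar\alpha}=\varepsilon_Q^{\bar\alpha/\alpha}=o(\varepsilon_Q)$. For $N\ge Q/4$ we have $T(N)\lesssim e^{-b(t)}\le Q^{-\gamma}\varepsilon_Q^2$. For $N\le N_*$, since $t$ is not exposed,
$$N^{1-2\bar\alpha}T(N)/Q^2\lesssim N^{-2(\bar\alpha-\alpha)}e^{2u(t)-2t}=N^{-2(\bar\alpha-\alpha)}\varepsilon_Q^4.$$
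So the right side of (3.3) is $o(\varepsilon_Q)$. As $\varepsilon_n\asymp\varepsilon_Q$ for $Q\le n<2Q$, Markov's inequality finishes the proof. ∎

**Proposition 13.** *Let $\alpha_0<\alpha\le\theta/4$. For every profile and every $\tau>0$, the points of $[0,\tau]$ that are not $\alpha$-exposed have Lebesgue measure at least $d(\alpha)\tau$.*

The proof is given in Section 6.1.

### 3.2. Proofs of the positive assertions

If $f$ is polished tail, then Lemma 16 gives $b(t)-v(t)\ge\gamma v(t)-C$ and $v(t)\ge\gamma(1-\theta)t-C$. So the growth condition of Proposition 12 holds for all large $t$, with a smaller constant. Moreover, by Proposition 8, $f$ is covered along every infinite set on which $a_n(f)\lesssim\varepsilon_n$.

*Theorem 5.* If $\alpha\ge\theta/2$, then $a_n(f)\lesssim n^{-\alpha}\le\varepsilon_n$, by uniform approximation with $V_Nf$ and (2.2).

If $\alpha>\theta/4$, choose $\alpha'\in(\theta/4,\alpha\wedge\frac12)$. No point is $\alpha'$-exposed, because $v(t)\le\theta t<4\alpha't$. So $\mathcal G$ has density one.

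For (iii), take $\alpha'\in(\alpha_0,\alpha)$. Propositions 12 and 13 give
$$\sum_{n\in\mathcal G,\,n<2e^\tau}\frac1n\ \ge\ \int_0^\tau\frac1{\log2}\sum_{n\in\mathcal G\cap[e^t,2e^t)}\frac1n\,dt\ \ge\ \bigl(d(\alpha')-o(1)\bigr)\tau .$$
The set $\mathcal G$ does not depend on $\alpha'$, so we may let $\alpha'\uparrow\alpha$. ∎

*Theorem 4.* Use (3.2) with $N_*=\varepsilon_n^{-1/\alpha}$. Its first and last terms are $O(\varepsilon_n)$. If $\beta\ge1/2$, then the sum is $O(n^{-1/2}\log n)=o(\varepsilon_n)$, and both assertions follow.

If $\beta<1/2$, then $b(s)=2\beta s+O(1)$ and $\varepsilon_n\asymp k_n^{-\beta}$. The sum is at most a multiple of $(k_n^{\beta(1-2\beta)/\alpha}/n)^{1/2}$. This is at most $\varepsilon_n$ if $\alpha\ge\beta(1-2\beta)$, which proves (i).

For (ii), choose $\alpha'<\alpha\wedge\frac12$ above $\beta(1-2\beta)/(2+2\beta)$. For this exponent $\Phi(2\beta)<2\beta$. Since $b(s)/s\to2\beta$, (3.7) shows that no large $t$ is $\alpha'$-exposed. Hence $\mathcal G$ has density one. ∎

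*Theorem 3.* Choose $\alpha'\in(\alpha_0,\alpha\wedge\frac12)$, and let $\Phi$ and $\omega>0$ belong to $\alpha'$. From $T(x)\lesssim x^{-2\alpha'}$ and $2\alpha'<p$ we get $B(k,f)\lesssim k^{-2\alpha'}$. Thus $z=\liminf_{s\to\infty}b(s)/s$ is positive. Fix $\gamma\in(0,z)$ so small that
$$2\gamma<\omega,\qquad\frac{z+2\gamma}{1+z+2\gamma}<z .$$
Take $s_i\to\infty$ with $b(s_i)\le(z+\gamma)s_i$. The function $b(s)-\gamma s$ tends to infinity. Let $y_i$ be the first point of $[s_i,\infty)$ at which it equals its maximum over $[0,s_i]$. Then $b(y_i)\le(z+2\gamma)y_i$, and $b(y_i)-b(s)\ge\gamma(y_i-s)$ for all $s\le y_i$.

Put $t_i=y_i+b(y_i)$. For $n\in[e^{t_i},2e^{t_i})$ we have $0\le\log k_n-y_i\le\log2$, so (2.3) holds. If $t_i$ were $\alpha'$-exposed, then (3.6) and (3.7) would give $s>y_i$ with $b(s)/s<z+2\gamma-\omega$. This is impossible for large $i$. Finally, the second condition on $\gamma$ gives $\liminf(b(t_i)-v(t_i))/t_i>0$.

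By Proposition 12 the set $\mathcal G\cap\bigcup_i[e^{t_i},2e^{t_i})$ is infinite, and by Proposition 8 the function is covered along it. ∎

## 4. Polished tail functions that are missed

All counterexamples come from the following construction, which is proved in Section 6.2.

**Proposition 14.** *Let $0<\alpha<1/2$. Let $b$ be a profile with $\gamma\le b'\le p-\gamma$ for some $\gamma>0$, and $b(s)\ge2\alpha s$ for large $s$. Let $\mathcal N$ be infinite and $\nu\in\{1,2\}$, where $\nu=1$ is allowed only if $\mathcal N$ consists of powers of two. Suppose that there is $\delta>0$ such that for every large $n\in\mathcal N$, with $t=\log n$, some $s\ge0$ satisfies*
$$2\alpha s\le v(t),\qquad b(s)\le s+v(t)-(\nu+\delta)t.\tag{4.1}$$
*Then there is a polished tail $f\in C^\alpha$ with $f_j^2\asymp e^{-b(\log j)}/j$ that is missed along $\mathcal N$.*

### 4.1. Self-similar functions

Take $\beta<1/2$ and $b(s)=2\beta s$, so that $v(t)=2\beta t/(1+2\beta)$. With $s=v(t)/(2\alpha)$, condition (4.1) holds for some $\delta>0$ if
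$$\beta(1-2\beta)/\alpha+2\beta>\nu(1+2\beta).$$
For $\nu=1$ this reads $\alpha<\beta(1-2\beta)$, and for $\nu=2$ it reads $\alpha<\beta(1-2\beta)/(2+2\beta)$. Both imply $\alpha<\beta$. Taking for $\mathcal N$ the powers of two and $\mathbb N$, respectively, completes the proof of Theorem 4. The choice $\beta=\sqrt{3/2}-1$ completes the proof of Theorem 3.

### 4.2. General polished tail functions

Here we repeat a finite pattern at rapidly growing scales.

**Lemma 15.** *Let $0<\alpha<\bar\alpha<1/2$, $\nu\in\{1,2\}$ and $0<t_0\le t_1$. Let $\bar b$ be a piecewise linear profile, with coordinates $(\bar u,\bar v)$, such that $\bar b(s)\ge2\bar\alpha s$ on $[0,\bar s]$. Suppose that for every $t\in[t_0,t_1]$ the number $s=\bar v(t)/(2\bar\alpha)$ satisfies*
$$\nu t<s\le\bar s,\qquad\bar b(s)\le s+\bar v(t)-\nu t.\tag{4.2}$$
*Then some polished tail $f\in C^\alpha$ is missed along an infinite set. If $\nu=2$, this set can be taken to have upper logarithmic density at least $1-t_0/t_1$.*

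*Proof.* Put $\tilde b(s)=(1-\delta)\bar b(s)+\delta^2s$, so that $\tilde v\ge(1-\delta)\bar v$. For small $\delta>0$ the slopes of $\tilde b$ lie in $[\delta^2,p-\delta^2]$, and $(1-\delta)\bar\alpha>\alpha$. Moreover, with margins that are uniform in $t\in[t_0,t_1]$,
$$2\alpha s<\tilde v(t),\qquad s+\tilde v(t)-\nu t-\tilde b(s)\ge\delta(s-\nu t)-\delta^2s>0.\tag{4.3}$$

Let $\tau_0=0$ and $\tau_i=i!\,(\log2)/t_0$ for $i\ge1$. Define a profile by $b'(s)=\tilde b'(s/\tau_i)$ for $\tau_{i-1}\bar s<s\le\tau_i\bar s$. As $\tau_{i-1}/\tau_i\to0$, we have $b(\tau_i\,\cdot)/\tau_i\to\tilde b$ and $v(\tau_i\,\cdot)/\tau_i\to\tilde v$, uniformly on $[0,\bar s]$.

Choose $s_0\in(0,\bar s]$ such that $\tilde b$ is linear on $[0,s_0]$. For large $i$ the inequality $b(s)\ge2\alpha s$ holds on $[\tau_is_0,\tau_i\bar s]$, by the uniform convergence. It extends to $[\tau_i\bar s,\tau_{i+1}s_0]$, where the slope exceeds $2\alpha$.

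By (4.3), condition (4.1) holds, with a new $\delta$, for $t\in[\tau_it_0,\tau_it_1]$ and all large $i$. Apply Proposition 14 with $\mathcal N=\{2^{i!}:i\ge1\}$ if $\nu=1$, and with $\mathcal N=\{n:\log n\in\bigcup_i[\tau_it_0,\tau_it_1]\}$ if $\nu=2$. ∎

*Sharpness in Theorem 5(i).* Take $\bar\alpha\in(\alpha,\theta/2)$, $\bar b(s)=ps\wedge1$, $\bar s=1/(2\bar\alpha)$ and $t_0=t_1=1/\theta$. Then $\bar v(t_0)=1$ and $\bar s>t_0$, so (4.2) holds with $\nu=1$. ∎

*Sharpness in Theorem 5(iii).* We may assume $\alpha<\theta/4$. Take $\bar\alpha\in(\alpha,\theta/4)$, and let $A,\Phi,\zeta,J$ and $(u_j,v_j)$ be the quantities of Lemma 17 for $\bar\alpha$. Put $z_j=v_j/u_j=\Phi^j(p)$. Then $u_{j+1}=Av_j$, the sequences $v_0,\dots,v_J$ and $u_0,\dots,u_{J+1}$ increase, and the $z_j$ decrease. Define
$$\bar b(s)=\begin{cases}ps,&s\le u_0,\\ z_js\wedge v_{j+1},&u_j\le s\le u_{j+1},\quad0\le j<J,\\ v_J,&s\ge u_J.\end{cases}$$
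This is a profile. The ratio $\bar b(s)/s$ is nonincreasing. It equals $z_j$ at $u_j$ for $j\le J$, and $2\bar\alpha$ at $\bar s=Av_J$.

Let $t_0=1/\theta=u_0+v_0$ and $t_0<t_1<Av_J/2$. We verify (4.2) with $\nu=2$. Fix $t\in[t_0,t_1]$, write $(u,v)$ for its coordinates, and put $s=Av\le\bar s$.

- If $v_j\le v<v_{j+1}$ for some $j<J$, then $v/u\ge z_j>\zeta$, which gives $s>2t$. Since $s\ge u_{j+1}$, we also have $\bar b(s)\le sz_{j+1}\le s\Phi(v/u)=s+v-2t$.
- If $v=v_J$, then $s>2t$ by the choice of $t_1$, and $\bar b(s)=v<s+v-2t$.

Lemma 15 gives a function that is missed along a set of upper logarithmic density at least $1-t_0/t_1$. Any set along which it is covered meets this set in finitely many points, and hence has lower logarithmic density at most $t_0/t_1$. As $t_1\uparrow Av_J/2$ this bound tends to $d(\bar\alpha)$, and $d(\bar\alpha)\to d(\alpha)$ as $\bar\alpha\downarrow\alpha$. ∎

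## 5. Discussion

Theorems 4(i) and 5(i) replace a hypothesis on infinitely many aliased arrays by a hypothesis on the function itself. The Hölder exponents that they require are all below $1/2$, and so lie outside the range of the asymptotic equivalence with white noise in [1]. Equivalence is not needed, because the aliasing error only has to be of the order of the radius of the credible set.

The constant $\alpha_0$ depends neither on $m$ nor on the method. It reflects the design, in which the grids of comparable size $n$ together contain about $n^2$ well separated points. Our results do not address nested or random designs.

The statements concern fixed functions, and both $M$ and the set of good sample sizes may depend on the function. We have not settled the boundary cases $\alpha=\alpha_0$ in Theorem 3 and $\alpha=\beta(1-2\beta)/(2+2\beta)$ in Theorem 4(ii).

## 6. Technical proofs

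### 6.1. Proof of Proposition 13

We construct a function that dominates $t$, has slope at most $1/d$ for $d=d(\alpha)$, and cannot increase at exposed points. In the notation of Lemma 17, put
$$F(u,v)=\tfrac A2\,v\,\Lambda(v/u),\qquad W(t)=t\vee F(u(t),v(t)),$$
with $F(0,0)=0$. If $v/u\ge\zeta$, then $Av/2\ge u+v$, so $W$ equals $F$ at such points.

*Step 1: $W(t')-W(t)\le(t'-t)/d$ for $t'>t$.* Let $F_j$ be $A/2$ times the second coordinate of $\Gamma^j$, a linear form. On the convex cone $\{0\le v\le pu\}$ the function $F$ is continuous. It equals $F_j$ on the subcone where $J(v/u)=j$, for $0\le j\le J$.

On this subcone $F$ is nonincreasing in $u$, so $F_j(1,0)\le0$. Furthermore,
$$F_j(1-\theta,\theta)=\tfrac A2\theta v_j\le\tfrac A2\theta v_J=1/d .$$
The increment of $(u,v)$ from $t$ to $t'$ is $t'-t$ times a convex combination of $(1,0)$ and $(1-\theta,\theta)$. Following $F$ along the segment between the two points, we see that it increases by at most $(t'-t)/d$. Since $d\le1$, the same holds for $W$.

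*Step 2: if $t$ is exposed, then $W(t')\le W(t)$ for some $t'>t$.* Take $s$ as in (3.7) and put $z=v/u$. Then $A\Phi(z)>1$, that is, $z>\zeta$. By (3.7) and the monotonicity of $\Lambda$,
$$W(t)=\tfrac A2\cdot Av\Phi(z)\,\Lambda(\Phi(z))\ge\tfrac A2\,b(s)\,\Lambda(b(s)/s)=F(s,b(s)).$$
If $b(s)/s\ge\zeta$, take $t'=s+b(s)$. Otherwise there is $s'\in(u,s)$ with $b(s')/s'=\zeta$. Then $t'=s'+b(s')$ satisfies $W(t')=\frac A2b(s')\le F(s,b(s))$.

*Step 3.* Let $W_*(t)=\min_{t'\ge t}W(t')$, which exists because $W$ is continuous and $W(t')\ge t'$. This function is nondecreasing, with $W_*(0)=0$ and $W_*(t)\ge t$. By Step 1 it is Lipschitz with constant $1/d$.

If $t$ is exposed, then by Step 2 the minimum is attained at some $t'>t$, so $W_*$ is constant on $[t,t']$. Thus $W_*'=0$ almost everywhere on the exposed set, and
$$\tau\le W_*(\tau)\le d^{-1}\,\bigl|\{t\le\tau:t\text{ is not exposed}\}\bigr|.\qquad∎$$

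### 6.2. Proof of Proposition 14

Write $\sigma^2(x)=e^{-b(\log x)}/x$. The bounds on $b'$ imply
$$\sum_{j\ge1}\Bigl(1\wedge\frac jk\Bigr)^p\sigma^2(j)\asymp\sum_{j\ge k}\sigma^2(j)\asymp\sum_{k\le j\le2k}\sigma^2(j)\asymp e^{-b(\log k)}.\tag{6.1}$$
In particular, every $f$ with $|f_j|\asymp\sigma(j)$ is polished tail.

*Step 1: a background function.* The Rudin–Shapiro signs [4] satisfy $|\sum_{0\le l<2^i}\pm z^l|\le2^{(i+1)/2}$ for $|z|=1$. With these signs, $P_i=2^{-i/2}\sum_{2^i\le j<2^{i+1}}\pm e_j$ has $\|P_i\|_\infty\le2$, and $\|P_i'\|_\infty\lesssim2^i$ by Bernstein's inequality. Put
$$g=\sum_{i\ge0}e^{-b(i\log2)/2}P_i .$$
Then $|g_j|\asymp\sigma(j)$. Also $g\in C^\alpha$, because $|g(x)-g(y)|\lesssim\sum_i2^{-i\alpha}(1\wedge2^i|x-y|)$. Summing over the blocks with $2^{i+1}>n$ gives $a_n(g)\lesssim e^{-b(\log n)/2}\le\varepsilon_n$.

*Step 2: bumps at the design points.* For each large $l$ such that $\mathcal N_l=\mathcal N\cap[2^l,2^{l+1})$ is nonempty, choose $Q=Q_l\in\mathcal N_l$. Let $s$ satisfy (4.1) at $t=\log Q$. Since $b(s)\ge0$, (4.1) gives $s\ge u(t)$. Hence $b(s)\ge v(t)$, and (4.1) then gives $s\ge(\nu+\delta)t$. Put
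$$N_l=e^sQ^{-\delta/4},\qquad H_l=\varepsilon_QQ^{\alpha\delta/8}.$$
By (4.1) and the monotonicity of $b$,
$$Q^{\nu+\delta/2}\le N_l\le Q^{1/(2\alpha)},\qquad H_lN_l^\alpha\le Q^{-\alpha\delta/8},\qquad\frac{Q^\nu H_l^2}{N_l^2}\le Q^{-\delta/2}\sigma^2(N_l).\tag{6.2}$$

Let $X_l$ be the set of all $x_{i,n}\in[\frac14,\frac34]$ with $n\in\mathcal N_l$. Distinct points of $X_l$ are at distance $\gtrsim Q^{-\nu}$, so $|X_l|\lesssim Q^\nu$. Fix an infinitely differentiable $\psi$, supported in $[-1,1]$, with $\psi(0)=1$. With independent uniform signs $\xi_{l,x}$, define
$$w_l=H_l\sum_{x\in X_l}\xi_{l,x}\,\psi\bigl(N_l(\cdot-x)\bigr).$$
For large $l$ these bumps have disjoint supports inside $(0,1)$. The Hölder norm of $w_l$ is $O(H_lN_l^\alpha)$, which is summable in $l$. So $f=g+\sum_lw_l$ belongs to $C^\alpha$. For given $n$ let
$$h=h^{(n)}=\sum_{l:\,N_l>n^{1-\alpha}}w_l .$$

*Step 3: choice of the signs.* We show that, almost surely,

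- **(A)** $|(w_l)_j|\le Q_l^{-\delta/16}\sigma(j)$ for all $j$ and all large $l$;
- **(B)** $\max_{j\le n}|h_{j,n}|\le1/\log n$ for all large $n$;
- **(C)** $\|h\|_n\gtrsim H_l$ for all $n\in\mathcal N_l$ and all large $l$.

In each case we bound the probability of failure by Hoeffding's inequality and apply the Borel–Cantelli lemma.

For (A), let $R=p+1+\alpha\delta/2$. As $\psi$ is smooth, the square of the $j$th coefficient of $\psi(N_l(\cdot-x))$ is $O(N_l^{-2}(1\wedge N_l/j)^R)$. By (6.2),
$$\operatorname{var}(w_l)_j\lesssim Q^{-\delta/4}N_l^{-\alpha\delta/2}\sigma^2(N_l)\,(1\wedge N_l/j)^R\le Q^{-\delta/4}j^{-\alpha\delta/2}\sigma^2(j).$$
The last step holds because $x^{-\alpha\delta/2}\sigma^2(x)$ decreases, while its product with $x^R$ increases. The failure probability is thus at most $2\exp(-C^{-1}Q^{\delta/8}j^{\alpha\delta/2})$, which is summable over $l$ and $j$.

For (B), a bump occurring in $h$ contains $O(n^\alpha)$ points of the $n$th grid, and the bumps of one level together contain at most $n$. Therefore
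$$\operatorname{var}h_{j,n}\lesssim n^\alpha\sum_{l:\,N_l>n^{1-\alpha}}H_l^2\lesssim n^{\alpha-2\alpha(1-\alpha)}=n^{-\alpha(1-2\alpha)}.$$
The failure probabilities are summable over $n$ and $j\le n$.

For (C), note that $w_l$ occurs in $h$, and that at least $n/3$ points of the $n$th grid lie in $X_l$. At these points $w_l(x)=H_l\xi_{l,x}$. Given the signs of the other levels, the events $|h(x)|\ge H_l$ are independent and have probability at least $1/2$. At least $n/12$ of them occur, except with probability exponentially small in $n$.

*Step 4: conclusion.* Fix signs that satisfy (A)–(C). Discard finitely many levels so that $\sum_l|(w_l)_j|\le|g_j|/2$ for all $j$. This does not change $h$ for large $n$, and it gives $|f_j|\asymp\sigma(j)$.

By (B) and (C) the last two conditions of Proposition 9 hold, since $H_l/\varepsilon_n\asymp Q_l^{\alpha\delta/8}$ for $n\in\mathcal N_l$. For the first condition, write $f-h=g+w$, where $w$ is the sum of the $w_l$ with $N_l\le n^{1-\alpha}$. The coefficients of $g+w$ are $O(\sigma(j))$, uniformly in $n$. So $B(k_n,g+w)\lesssim\varepsilon_n^2$ by (6.1).

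The function $w$ vanishes near $0$ and $1$, and its $r$th derivative is $O(n^{r(1-\alpha)})$ for every $r$. Integration by parts gives $\sum_{j>n}|w_j|\lesssim n^{1-r\alpha}$. Taking $r$ large, we get $a_n(w)\lesssim1/n$. By (2.1) and Step 1, $B_n(k_n,f-h)\lesssim\varepsilon_n^2$, and Proposition 9 applies. ∎

## 7. Technical results

**Lemma 16.** *If $f\ne0$ is polished tail, then there are $\gamma,C>0$ such that its profile satisfies $b(s')-b(s)\ge\gamma(s'-s)-C$ for all $s'\ge s\ge0$.*

*Proof.* Definition 2 gives $T(2\rho x)\le(1-1/L)T(x)$ for all $x$ beyond some $x_0$. For $K\ge1$, splitting the sum at $j=\sqrt Kk$ gives
$$B(Kk,f)\le K^{-p/2}B(k,f)+T(\sqrt Kk).$$
Since $T(k)\le B(k,f)$, the right side is at most $B(k,f)/2$ for a sufficiently large fixed $K$ and all $k\ge x_0$. Iterating this inequality proves the claim. ∎

**Lemma 17.** *Let $\alpha_0<\alpha\le\theta/4$, $\zeta=4\alpha/(1-4\alpha)$ and $\Gamma(u,v)=(Av,(A-1)v-2u)$. For $z\ge0$ let $J(z)$ be the first $j\ge0$ for which the iterate $\Phi^j(z)$ is at most $\zeta$, and put*
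$$\Lambda(z)=\prod_{j=1}^{J(z)}A\Phi^j(z).$$

*(i) $J(z)$ is finite and nondecreasing, and its nonempty level sets are nondegenerate intervals. The function $\Lambda\ge1$ is nondecreasing in $z$ and continuous in $(z,\alpha)$. For $z>\zeta$ it satisfies $\Lambda(z)=A\Phi(z)\Lambda(\Phi(z))$.*

*(ii) The second coordinate of $\Gamma^{J(v/u)}(u,v)$ is $v\Lambda(v/u)$.*

*(iii) The points $(u_j,v_j)=\Gamma^j(1/p,1)$ have the second coordinates defined in (1.1). Moreover $J=J(p)$, $v_J=\Lambda(p)$, and $v_j/u_j=\Phi^j(p)$ for $j\le J+1$.*

*(iv) The function $d$ is continuous, $d(\theta/4)=1$, and $d(\alpha)\to0$ as $\alpha\downarrow\alpha_0$.*

*Proof.* By (3.6) each iteration lowers $z$ by at least $\omega>0$, so $J(z)$ is finite. As $\Phi$ is increasing, the level sets of $J(\cdot)$ are $[0,\zeta]$ and the intervals between successive preimages of $\zeta$, the last one unbounded. We have $A\Phi(z)>1$ exactly when $z>\zeta$. So all factors of $\Lambda$ exceed one, and a new factor enters with the value $A\Phi(\zeta)=1$. This proves (i).

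Assertions (ii) and (iii) follow by iterating the identity $\Gamma(u,v)=Av\,(1,\Phi(v/u))$.

The continuity of $d$ follows from (i) and (iii). At $\alpha=\theta/4$ we have $\zeta=p$, so $J=0$ and $d=1$. At $\alpha=\alpha_0$ the map $\Phi$ has the fixed point $z_*=2\sqrt{\alpha_0}$, with $\zeta<z_*<p$ and $Az_*>4$. All iterates of $p$ then exceed $z_*$. By continuity, any prescribed number of factors of $\Lambda(p)$ exceed $4$ when $\alpha$ is close enough to $\alpha_0$. Hence $\Lambda(p)\to\infty$ and $d(\alpha)\to0$. ∎
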